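\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\CReg}{\mathrm{CRegret}}
\newcommand{\WR}{\mathfrak{R}_T}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\tv}{\tilde{\theta}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\VITS}{\texttt{VITS}}
\newcommand{\LAP}{\texttt{Laplace}}

\title{The Critical Temperature of Variational Thompson Sampling\\ in Logistic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

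\begin{document}
\maketitle

\begin{abstract}
The \VITS{} algorithm of Clavier, Huix and Durmus runs Thompson sampling with the best Gaussian approximation of the posterior. Its square-root regret bound concerns linear rewards, where the posterior is already Gaussian. We determine how far this rate extends to logistic rewards. With a well-specified prior $\N(0,\id/\lambda)$ in a fixed dimension $d\ge2$, inverse temperature $\eta$ and exact variational optimization, the worst-case Bayesian regret is
\[
T\exp\Big(-\big(\tfrac32+o(1)\big)\big(2\sqrt\lambda\,\log T/\eta\big)^{2/3}\Big)+T^{1/2+o(1)} .
\]
It is therefore $T^{1-o(1)}$ at every fixed temperature, and the threshold for square-root regret is $\eta=\sqrt{108\lambda/\log T}$. The Laplace approximation obeys the same formula. A different Gaussian fit cannot help: every Gaussian sampler whose Kullback--Leibler error is within $o(\sqrt{\log T})$ of the variational optimum has regret $T^{1-o(1)}$, and we give the tight trade-off between this error and regret. At fixed temperature the failure already occurs with two Bernoulli arms and no context. A mixture of two Gaussians removes it.
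\end{abstract}

\section{Introduction}

In a contextual bandit, an agent repeatedly selects one of several arms described by feature vectors, and observes the reward of that arm only. Thompson sampling (TS) explores by drawing a parameter from the posterior and acting as if it were the true one. Outside conjugate models the posterior has to be approximated, most often by a Gaussian. The classical choice is the Laplace approximation \cite{CL11}.

Clavier, Huix and Durmus \cite{CHD24} propose Gaussian variational inference (VI) instead. For linear rewards, their algorithm \VITS{} has regret $\tilde O(d^{3/2}\sqrt T)$ when the inverse temperature $\eta$ is of order $1/(d\log T)$. The method is meant for nonlinear models, and they give three reasons to expect it to succeed there. The Bernstein--von Mises theorem makes the posterior nearly Gaussian. VI locates the posterior mean more accurately than the Laplace method \cite{KR23}. Finally, Gaussian anti-concentration remains available whatever the model. Their experiments include logistic rewards and use constant temperatures.

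This paper finds the limits of that extension. The obstacle can be seen on a single Bernoulli arm whose logit has a standard normal prior. Suppose that $R^2$ pulls have produced $R$ failures. For large $R$, the posterior is close in total variation to a Gaussian with mean about $\log R$ and variance about $1/R$. Yet the probability that the logit exceeds $R$ is
\[
e^{-(3/2+o(1))R^2}\ \text{ under the posterior},\qquad e^{-(1/2+o(1))R^3}\ \text{ under the Gaussian}.
\]
Take $R$ slightly above $(2\log T)^{1/3}$. The event then has posterior probability $T^{-o(1)}$, but $T$ Gaussian draws are unlikely ever to propose it. We show that this example is extremal, including its constant.

The \textbf{first contribution} is the sharp regret rate of \VITS{} in logistic bandits as a function of the temperature (Theorem~\ref{thm:sharp}). The scaling $\eta\asymp1/\log T$ of \cite{CHD24} does give regret $T^{1/2+o(1)}$. It can be raised to $\sqrt{108\lambda/\log T}$ and no further.

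The \textbf{second contribution} is a lower bound for all Gaussian samplers, whatever objective or optimizer produces them, with a matching upper bound (Theorem~\ref{thm:accuracy}). To have regret $T^{1-c}$, a Gaussian sampler must sometimes miss the variational optimum by $\Omega(\sqrt{\log T})$ in Kullback--Leibler divergence.

The \textbf{last contribution} isolates the cause. The failure needs no contexts (Theorem~\ref{thm:two}), and it disappears when a second Gaussian component of vanishing weight is added (Proposition~\ref{prop:mix}).

\paragraph{Related work.}
Bayesian regret bounds for exact TS in Bernoulli and logistic bandits appear in \cite{RVR16,DMVR19,NOPS22}. Jaiswal et al.\ \cite{JPBM26} analyze exact fractional posteriors with an exponent of order $1/d$, for links whose derivative is bounded below. The guarantees of \cite{AL17,KZS20,PAJ26} for Gaussian samplers in generalized linear bandits scale the perturbation by a confidence radius. They show that such inflation suffices, whereas we ask how much is necessary.

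Phan et al.\ \cite{PAD19} and Huang et al.\ \cite{HLZ24} construct approximations with small divergence and linear regret. Their results say that \emph{some} accurate approximation fails. Ours say that \emph{every} accurate Gaussian approximation fails, including the optimal one. Poor behavior of Laplace TS was observed empirically in \cite{DFE18}. The recent preprint \cite{BM26} has a section on its stalling, with independent logistic arms as an example. We have seen only part of that preprint and make no quantitative comparison with it. We do not claim the qualitative fact that Laplace TS can stall. To our knowledge, the sharp rate, the critical temperature and the trade-off over all Gaussian samplers are new.

Several ingredients are borrowed. Lower bounds based on an unlucky start of the best arm appear in \cite{HT14,FG21}. The mismatch between Wald and likelihood-ratio statistics in logit models is classical \cite{HD77}. The upper bound uses the saturated arms of \cite{AG13}, self-concordance of the logistic loss \cite{B10,AFC21}, the prior--posterior ratio martingale \cite{WR20}, and a standard moment bound for log-concave densities (see \cite{FMW16} for sharper results of this kind).

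\paragraph{Notation.}
We write $L=\log T$, $b(u)=\log(1+e^u)$, $\sigma=b'$ and $\|x\|_M=\sqrt{x^\top Mx}$. The vectors $e_i$ form the canonical basis, $\mathcal G$ is the set of non-degenerate Gaussian laws on $\mathbb R^d$, and $\Ent$ is differential entropy. Asymptotic notation refers to $T\to\infty$. Unless stated otherwise, constants depend only on $d$ and $\lambda$.

\section{Gaussian Thompson sampling for logistic bandits}

\paragraph{Contextual bandit:}
Fix $d\ge2$ and $\lambda\in(0,1]$, and draw $\ts\sim\N(0,\id/\lambda)$. Each round $t\le T$ proceeds as follows.
\begin{itemize}
\item The environment shows a finite nonempty set $\Phi_t$ of vectors in the unit ball. It may use earlier rounds and independent randomness, but has no other access to $\ts$.
\item The agent selects $\phi_t\in\Phi_t$.
\item It observes $r_t\sim\mathrm{Ber}(\sigma(\phi_t^\top\ts))$. We call $r_t=0$ a failure.
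\end{itemize}
Let $\Reg_t=\max_{\phi\in\Phi_t}\sigma(\phi^\top\ts)-\sigma(\phi_t^\top\ts)$ and $\CReg=\sum_{t\le T}\Reg_t$. The Bayesian regret is $\E[\CReg]$, and $\WR$ is its supremum over environments.

\paragraph{Thompson sampling:}
The posterior density in round $t$ is $\hat p_t\propto e^{-U_t}$, where
\[
U_t(\theta)=\frac\lambda2\|\theta\|^2+\sum_{s<t}\big\{b(\phi_s^\top\theta)-r_s\phi_s^\top\theta\big\}.
\]
Every sampler below draws a vector $\tv_t$ and plays a maximizer of $\phi^\top\tv_t$ over $\Phi_t$. Exact TS draws from $\hat p_t$.

\paragraph{Variational inference TS:}
As in \cite{CHD24}, the inverse temperature multiplies the whole potential. The sampler $\VITS(\eta)$ draws from
\[
\tilde q_t^{\,\eta}=\operatorname*{arg\,min}_{q\in\mathcal G}\Big\{\eta\int U_t\,\mathrm dq-\Ent(q)\Big\},
\]
which is the target of the inner loop of \VITS{}. Since $U_t$ is smooth and strongly convex with bounded Hessian, this minimizer $\N(\mu_t,\Sigma_t)$ is unique and satisfies \cite{OA09,LCB22}
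\begin{equation}\label{eq:stat}
\E[\nabla U_t(X)]=0,\qquad \Sigma_t^{-1}=\eta H_t,\qquad\text{where } H_t=\E[\nabla^2U_t(X)],\quad X\sim\nu_t=\N(\mu_t,\Omega_t),
\end{equation}
with $\Omega_t=\Sigma_t$. The sampler $\LAP(\eta)$ draws from the law $\N(\mu_t,\Sigma_t)$ defined by \eqref{eq:stat} with $\Omega_t=0$.

\paragraph{Accurate Gaussian samplers:}
The optimization error of a law $q$ in the untempered variational problem is
\[
\gap_t(q)=\KL(q|\hat p_t)-\min_{q'\in\mathcal G}\KL(q'|\hat p_t).
\]

\begin{definition}\label{def:acc}
A \emph{Gaussian sampler} chooses $q_t\in\mathcal G$ by any randomized rule, which may use the past, $\Phi_t$ and $T$, and then draws $\tv_t\sim q_t$ afresh. It is \emph{$\varepsilon$-accurate} if in every round, given the past and $\Phi_t$, we have $\gap_t(q_t)\le\varepsilon$ with probability at least $1-1/(4T)$.
\end{definition}

This covers any implementation of \VITS{} whose inner loop reaches that accuracy, and any Gaussian method with $\KL(q_t|\hat p_t)\le\varepsilon$. By Lemma~\ref{lem:gap}, $\VITS(\eta)$ is $(d/\eta)$-accurate for $\eta<1$ and $(d\log\eta)$-accurate for $\eta\ge1$.

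\section{Main results}

\subsection{Regret as a function of the temperature}

Define
\begin{equation}\label{eq:Gamma}
\eta^\star=\sqrt{\frac{108\lambda}{L}},\qquad
\Gamma=\min\Big\{\frac32\Big(\frac{2\sqrt\lambda\,L}{\eta}\Big)^{2/3},\ \frac L2\Big\}
=\frac L2\min\Big\{\Big(\frac{\eta^\star}{\eta}\Big)^{2/3},\,1\Big\}.
\end{equation}

\begin{theorem}\label{thm:sharp}
Uniformly over $L^{-3/2}\le\eta\le L^{1/2}$, both $\VITS(\eta)$ and $\LAP(\eta)$ satisfy
\[
\WR=T\exp\big(-(1+o(1))\,\Gamma\big).
\]
The lower bound is attained by deterministic action sets with at most two arms.
\end{theorem}

In this range, the regret is $T^{1/2+o(1)}$ if and only if $\limsup\eta/\eta^\star\le1$. At any fixed temperature it eventually exceeds $T^{1-c}$, for every $c>0$. The two approximations share the constant $3/2$, so the better mean of VI brings no gain at this scale. The upper bound is proved in Appendix~\ref{app:upper} and all lower bounds in Appendix~\ref{app:lower}.

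\subsection{Arbitrary Gaussian approximations}

\begin{theorem}\label{thm:accuracy}
There are $c,C>0$ such that the following holds for all large $T$ and all $\varepsilon\ge0$, with $\Lambda=\min\{((1+\varepsilon)L)^{2/3},L\}$.
\begin{enumerate}
\item[(i)] There is a deterministic sequence of action sets, with at most two arms each, on which every $\varepsilon$-accurate Gaussian sampler has $\E[\CReg]\ge Te^{-C\Lambda}$.
\item[(ii)] For a suitable $\eta$, $\VITS(\eta)$ is $\varepsilon$-accurate and has $\WR\le Te^{-c\Lambda}$.
\end{enumerate}
\end{theorem}

Up to the constant in the exponent, tempering is thus the best use of a given inference error. The instance in (i) depends on $T$ and has rounds with a single arm. For constant $\varepsilon$, neither feature is needed.

\begin{theorem}\label{thm:two}
Let $d=2$ and $\Phi_t=\{e_1,e_2\}$ for all $t$. For each $\varepsilon\ge0$ there is $C=C(\varepsilon,\lambda)$ such that, for all $S,T\ge C$, every $\varepsilon$-accurate Gaussian sampler satisfies
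\[
\E[\CReg\mid\ts]\ge e^{-CS}\,T^{1-C/S}\qquad\text{for all }\ts\in[S+2,S+3]\times[S,S+1].
\]
Consequently $\E[\CReg]\ge T\exp(-C'L^{2/3})$ for large $T$, with $C'=C'(\varepsilon,\lambda)$. The same bounds hold for $\VITS(\eta)$ and $\LAP(\eta)$ at each fixed $\eta>0$, with constants depending on $\eta$ and $\lambda$.
\end{theorem}

On this two-armed problem, exact TS has Bayesian regret at most $\sqrt{T\log2}$ \cite{RVR16}. The next result shows that the conflict between accuracy and regret comes from using a single Gaussian.

\begin{proposition}\label{prop:mix}
Exact TS has $\WR=T^{1/2+o(1)}$. So does the sampler that draws from
$q_t=(1-L^{-2})\,\tilde q_t^{\,1}+L^{-2}\,\tilde q_t^{\,1/L}$, and this mixture has $\gap_t(q_t)\le d/L$.
\end{proposition}

\paragraph{Comparison table.} The middle column is an upper bound on $\gap_t$.
\begin{center}
\begin{tabular}{lll}
\toprule
Sampler & Error & Worst-case Bayesian regret\\
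\midrule
Exact TS & $0$ & $T^{1/2+o(1)}$\\
\VITS, fixed $\eta$ & $O(1)$ & $T\exp(-\Theta(L^{2/3}))$\\
Any Gaussian sampler & $o(\sqrt L)$ & $T^{1-o(1)}$\\
\VITS, $\eta=a\eta^\star$ with fixed $a\ge1$ & $O(\sqrt L)$ & $T^{1-a^{-2/3}/2+o(1)}$\\
\VITS, $\eta\asymp1/L$ as in \cite{CHD24} & $O(L)$ & $T^{1/2+o(1)}$\\
Mixture of Proposition~\ref{prop:mix} & $d/L$ & $T^{1/2+o(1)}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion and perspectives}

In logistic bandits, Gaussian TS needs a temperature of order $\sqrt{\log T}$ to keep square-root Bayesian regret, even with the correct model and prior. The Bernstein--von Mises theorem gives no protection, since its conclusion holds on the very histories that cause the regret (Appendix~\ref{app:instances}). None of this contradicts the linear theorem of \cite{CHD24}.

Our results are asymptotic in $T$ at fixed dimension. The inequality $\eta>\eta^\star$ reads $\log T>108\lambda/\eta^2$, so at $\eta=\lambda=1$ they limit what can be proved and do not predict failure at practical horizons. The threshold is much lower for diffuse priors or large $\eta$, but we have not quantified the lower-order terms. The upper bounds assume exact variational optimization. Finite inner loops and the dependence on $d$ are left open, as is the regret of mixtures fitted by variational optimization, such as those of \cite{UW18}.

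\appendix

\section{Proof of the regret upper bounds}\label{app:upper}

\subsection{Useful definitions}

Let $\mathcal F_t$ be generated by the rounds before $t$ and by $\Phi_t$, and let $\mathcal H_t$ be generated by $\mathcal F_t$ and $\ts$. Given $\mathcal F_t$, the parameter $\ts$ has density $\hat p_t$. Put
\[
z_t=U_t(\ts)-\min U_t,\qquad Z=\max_{t\le T}z_t,\qquad A_t(q)=\int U_t\,\mathrm dq-\min U_t .
\]
With $V_t=\id+\sum_{s<t}\phi_s\phi_s^\top$, Lemmas 10 and 11 of \cite{APS11} give, on every path,
\begin{equation}\label{eq:ell}
\sum_{t\le T}\|\phi_t\|^2_{V_t^{-1}}\le2d\log(1+T).
\end{equation}

For $x\ge0$ let $\psi(x)=e^{-x}+x-1$. This function is convex, increasing and $1$-Lipschitz. Since $(2+x)e^{-x}\ge2-x$, it satisfies $\psi(x)\ge x^2/(2+x)$. Write $D_u(x',x)=u(x')-u(x)-\nabla u(x)^\top(x'-x)$ for the Bregman divergence. If a scalar function satisfies $u''(x')\ge e^{-|x'-x|}u''(x)$ for all $x,x'$, then integrating twice gives
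\begin{equation}\label{eq:sc}
D_u(x',x)\ge u''(x)\,\psi(|x'-x|).
\end{equation}
This applies to $b$, because $|(\log\sigma')'|\le1$, and hence to any nonnegative multiple of $b$ plus a convex quadratic. We also use $e^{-|x|}/4\le\sigma'(x)\le1/4$.

\subsection{Proof of the upper bound in Theorem~\ref{thm:sharp}}

The proof relies on Lemmas~\ref{lem:wald}--\ref{lem:round}, which are proved below. Fix $\delta\in(0,1)$ and let $\beta=\sqrt d+2\sqrt L$. A standard Gaussian vector has norm above $\beta$ with probability at most $T^{-2}$. Define
\[
\rho_t=\|\ts-\mu_t\|_{\Sigma_t^{-1}},\qquad y_t=z_t+\frac{3d}{2\eta},\qquad
B_t=\{z_t\le L,\ \sqrt\lambda\|\ts\|\le\beta\}\in\mathcal H_t ,
\]
and $Q(y)=\eta\lambda^{-1/2}(2y/3)^{3/2}$. By \eqref{eq:Gamma}, $Q(\Gamma)\le2L$. Lemma~\ref{lem:wald} gives
\begin{equation}\label{eq:rho}
\lambda\|\ts-\mu_t\|^2\le2y_t,\qquad\rho_t^2\le2\eta y_t+Q(y_t).
\end{equation}

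\begin{enumerate}
\item \textbf{Concentration.}
On $B_t$ we have $y_t=O(L^{3/2})$. Hence $\|\mu_t\|=O(L^{3/4})$, and $\rho_t$ is at most polynomial in $L$. Also $\Omega_t\preceq\Sigma_t\preceq\id/(\eta\lambda)$. For $X\sim\nu_t$ and $\|\phi\|\le1$, Jensen's inequality gives
\[
\E\,\sigma'(\phi^\top X)\ge\tfrac14\exp\big(-\|\mu_t\|-(\eta\lambda)^{-1/2}\big)\ge e^{-O(L^{3/4})}.
\]
By \eqref{eq:stat}, $V_t\preceq e^{O(L^{3/4})}\Sigma_t^{-1}$. So there is a deterministic $g=e^{O(L^{3/4})}$, independent of $\eta$, such that on $B_t$
\begin{equation}\label{eq:conc}
\|\ts-\mu_t\|_{V_t}\le g,\qquad\prob\big(\|\tv_t-\ts\|_{V_t}>g\mid\mathcal H_t\big)\le T^{-2}.
\end{equation}

\item \textbf{Anti-concentration.}
For an integer $0\le k\le(1-\delta)\Gamma$, let $B_{t,k}=B_t\cap\{k\le z_t<k+1\}$. On this event, the range of $\eta$ gives
\[
\eta y_t=O(L^{5/6}),\qquad\eta^{2/3}k=O(L^{2/3}),\qquad\eta^{2/3}(y_t-k)=O(L^{1/2}).
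\]
The mean value theorem for $x\mapsto x^{3/2}$ and \eqref{eq:rho} then yield $\rho_t^2\le Q(k)+O(L^{5/6})$. Let $\phi_t^\star$ be an optimal arm. By Cauchy--Schwarz,
\[
\prob\big(\phi_t^{\star\top}\tv_t\ge\phi_t^{\star\top}\ts\mid\mathcal H_t\big)\ge\prob(\N(0,1)\ge\rho_t)\ge\tfrac13e^{-(\rho_t+1)^2/2}\ge\alpha_k
\]
on $B_{t,k}$, for a deterministic $\alpha_k=\exp(-Q(k)/2-O(L^{5/6}))$. Since $Q(k)\le2L$, we have $\alpha_k\ge2T^{-2}$ for large $T$.

\item \textbf{Summing over rounds.}
Apply Lemma~\ref{lem:round} given $\mathcal H_t$, and then Cauchy--Schwarz:
\begin{align*}
\sum_t\E[\Reg_t\mathbf 1_{B_{t,k}}]
&\le\frac1T+\frac g{\sqrt{\alpha_k}}\Big(\sum_t\prob(B_{t,k})\Big)^{1/2}\Big(\E\sum_t\mathbf 1_{B_{t,k}}\|\phi_t\|^2_{V_t^{-1}}\Big)^{1/2}\\
&\le\frac1T+\frac g{\sqrt{\alpha_k}}\,\prob(Z\ge k)\sqrt{2dT\log(1+T)} .
\end{align*}
The second line uses \eqref{eq:ell}, and the inclusion $B_{t,k}\subset\{Z\ge k\}$ in both factors. By Lemma~\ref{lem:unif}, the last term is at most $\exp(L/2+G(k)+O(L^{5/6}))$, where $G(k)=Q(k)/4-k$.

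The function $G$ is convex, $G(0)=0$, and $G(\Gamma)\le L/2-\Gamma$. As $L/2-\Gamma\ge0$, this gives $G(k)\le(1-\delta)(L/2-\Gamma)$. Therefore
\[
\sum_t\E[\Reg_t\mathbf 1_{B_{t,k}}]\le\frac1T+T\exp\Big(-(1-\delta)\Gamma-\frac{\delta L}2+O(L^{5/6})\Big).
\]

\item \textbf{Conclusion.}
There are at most $L$ values of $k$. If no $B_{t,k}$ occurs, then $Z\ge(1-\delta)\Gamma$ or $\sqrt\lambda\|\ts\|>\beta$, and we bound $\Reg_t$ by $1$. Using Lemma~\ref{lem:unif} again, for $T$ large depending on $\delta$,
\[
\E[\CReg]\le CL^{d+2}\,Te^{-(1-\delta)\Gamma}.
\]
Since $\Gamma\ge cL^{1/3}$, the prefactor is $e^{o(\Gamma)}$. As $\delta$ is arbitrary, the upper bound follows.\qed
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:mix}}

The lower bounds follow from \eqref{eq:sqrt} below. For the upper bounds, note that $B_t$ fails with probability $O(L^{d+2}/T)$, by Lemma~\ref{lem:unif}.

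Under exact TS, $\tv_t$ and $\ts$ have the same law given $\mathcal F_t$. Hence $\E[\Reg_t]=\E[\sigma(\phi_t^\top\tv_t)-\sigma(\phi_t^\top\ts)]$. Take $\mu_t$ to be the mean of $\tilde q_t^{\,1}$. The first part of \eqref{eq:conc} holds whichever agent collected the data, so by equality in law it applies to $\tv_t$ as well. Thus $\|\tv_t-\ts\|_{V_t}\le2g$ outside an event of probability $O(L^{d+2}/T)$. Summing and using \eqref{eq:ell} gives regret $O(L^{d+2}+g\sqrt{TL})$.

For the mixture, both components satisfy \eqref{eq:conc} on $B_t$. The component with $\eta=1/L$ has $y_t=O(L)$ there, so $\rho_t^2=O(\sqrt L)$ by \eqref{eq:rho}. Lemma~\ref{lem:round} therefore applies on $B_t$ with $\alpha=L^{-2}e^{-O(\sqrt L)}$. The regret is $O(L^{d+2}+g\sqrt{TL/\alpha})=T^{1/2+o(1)}$. Finally, convexity of $\KL$ and Lemma~\ref{lem:gap} give $\gap_t(q_t)\le L^{-2}\cdot dL$.\qed

\subsection{Main lemmas}

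The first lemma compares the quadratic form of the Gaussian with the true potential, at any distance from the mode. It is the source of the exponent $2/3$ and the constant $3/2$.

\begin{lemma}\label{lem:wald}
Assume \eqref{eq:stat} with $\Omega_t\in\{0,\Sigma_t\}$. Then $A_t(\nu_t)\le d/\eta$. Moreover, for every $\theta$, with $y=U_t(\theta)-\min U_t+3d/(2\eta)$,
\[
\lambda\|\theta-\mu_t\|^2\le2y,\qquad\|\theta-\mu_t\|^2_{H_t}\le2y+\lambda^{-1/2}(2y/3)^{3/2}.
\]
\end{lemma}

\begin{proof}
Drop the index $t$ and let $X\sim\nu$. By \eqref{eq:stat} and Gaussian integration by parts, $\E[\nabla U(X)^\top(X-\theta)]=\operatorname{tr}(\Omega H)\le d/\eta$. Hence
\begin{equation}\label{eq:breg}
0\le\E D_U(\theta,X)\le U(\theta)-\E U(X)+d/\eta .
\end{equation}
Choosing $\theta$ to minimize $U$ proves the first claim.

Next we prove a scalar inequality. Let $\xi\sim\N(m,\omega^2)$ and $w=\E\sigma'(\xi)$, and define $v_0$ by $\sigma(v_0)=\E\sigma(\xi)$. Concavity of $p\mapsto p(1-p)$ gives $\sigma'(v_0)\ge w$. By exponential tilting,
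\[
\E\sigma(\xi)=\E[e^\xi\sigma(-\xi)]=e^{m+\omega^2/2}\,\E\sigma(-\xi-\omega^2)\le e^{m+\omega^2/2}\,\E\sigma(-\xi),
\]
so $v_0\le m+\omega^2/2$. The same argument for $-\xi$ gives $v_0\ge m-\omega^2/2$. For every $v$, the definition of $v_0$ yields $\E D_b(v,\xi)=\E D_b(v_0,\xi)+D_b(v,v_0)\ge D_b(v,v_0)$. By \eqref{eq:sc} and the properties of $\psi$,
\begin{equation}\label{eq:scalar}
\E D_b(v,\xi)\ge w\,\psi(|v-v_0|)\ge\frac{w(v-m)^2}{2+|v-m|}-\frac{w\omega^2}2 .
\end{equation}

Let $\ell=\|\theta-\mu\|$ and $w_s=\E\sigma'(\phi_s^\top X)$, so that $H=\lambda\id+\sum_sw_s\phi_s\phi_s^\top$. We have
\[
D_U(\theta,X)=\frac\lambda2\|\theta-X\|^2+\sum_sD_b(\phi_s^\top\theta,\phi_s^\top X).
\]
Apply \eqref{eq:scalar} to each summand. Since $|\phi_s^\top(\theta-\mu)|\le\ell$ and $\sum_sw_s\phi_s^\top\Omega\phi_s\le\operatorname{tr}(\Omega H)\le d/\eta$, inequality \eqref{eq:breg} gives
\[
\frac{\lambda\ell^2}2+\frac{\|\theta-\mu\|_H^2-\lambda\ell^2}{2+\ell}\le y .
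\]
Both terms are nonnegative, so $\lambda\ell^2\le2y$. Rearranging gives $\|\theta-\mu\|_H^2\le2y+\ell(y-\lambda\ell^2/2)$. The last term is largest at $\lambda\ell^2=2y/3$, where it equals $\lambda^{-1/2}(2y/3)^{3/2}$.
\end{proof}

A union bound over rounds would control $Z$ only above the level $\log T$. We need lower levels, so we take a union bound over the height of the posterior density instead.

\begin{lemma}\label{lem:unif}
For every agent and environment, all $T\ge3$ and all $0\le z\le L$, we have $\prob(Z\ge z)\le CL^{d+2}e^{-z}$.
\end{lemma}

\begin{proof}
Let $a=1-1/L$ and $M_t=\max\hat p_t$, so that $z_t=\log(M_t/\hat p_t(\ts))$. Let $W$ be the function $U_t-\min U_t$, translated so that its minimizer is $0$. Convexity gives $W((1-a)x)\le(1-a)W(x)$, and so
\begin{equation}\label{eq:mgf}
\E[e^{az_t}\mid\mathcal F_t]=\frac{\int e^{-(1-a)W}}{\int e^{-W}}\le(1-a)^{-d}=L^d .
\end{equation}
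Since $1/M_t=\int e^{-W}$ and $\lambda\id\preceq\nabla^2U_t\preceq(\lambda+T)\id$, we have $1\le M_t/M_1\le(1+T/\lambda)^{d/2}$. Thus $J_t=\lfloor\log(M_t/M_1)\rfloor$ lies in a fixed set of $O(L)$ integers. Let $\tau_j$ be the first $t\le T$ with $J_t=j$, or $\infty$ if there is none. It is an $(\mathcal F_t)$-stopping time. On $\{\tau_j\le T\}$ put
\[
Y_j=\max_{\tau_j\le t\le T}\log\frac{\hat p_{\tau_j}(\ts)}{\hat p_t(\ts)} .
\]
If $J_t=j$, then $M_t\le eM_{\tau_j}$, and therefore $z_t\le1+z_{\tau_j}+Y_j$.

By Bayes' rule, $\hat p_t(\ts)/\hat p_{t+1}(\ts)$ is the posterior predictive probability of $r_t$ divided by its probability under $\ts$. Its mean given $\mathcal H_t$ and $\phi_t$ is $1$. Hence $\hat p_1(\ts)/\hat p_t(\ts)$ is a positive $(\mathcal H_t)$-martingale. Ville's inequality gives $\prob(Y_j\ge x\mid\mathcal H_{\tau_j})\le e^{-x}$, so $\E[e^{aY_j}\mid\mathcal H_{\tau_j}]\le L$. Using \eqref{eq:mgf} on each event $\{\tau_j=t\}$,
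\[
\E e^{aZ}\le e\sum_j\E\big[\mathbf 1_{\{\tau_j\le T\}}e^{az_{\tau_j}}e^{aY_j}\big]=O(L^{d+2}).
\]
Markov's inequality concludes, since $e^{-az}\le e^{1-z}$ for $z\le L$.
\end{proof}

The last lemma is the argument of \cite{AG13}, written with a second moment so that the loss is $\alpha^{-1/2}$.

\begin{lemma}\label{lem:round}
Fix $\ts$, a matrix $V\succ0$ and a finite set $\Phi$ with optimal arm $\phi^\star$. Let $\tv$ be random and let $\phi$ maximize $\phi^\top\tv$ over $\Phi$. Suppose that $\prob(\|\tv-\ts\|_V>g)\le T^{-2}$ and $\prob(\phi^{\star\top}\tv\ge\phi^{\star\top}\ts)\ge\alpha\ge2T^{-2}$. Then
\[
\E[\sigma(\phi^{\star\top}\ts)-\sigma(\phi^\top\ts)]\le T^{-2}+g\,\big(\E\|\phi\|^2_{V^{-1}}/\alpha\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\Delta(x)=(\phi^\star-x)^\top\ts$. Call $x\in\Phi$ unsaturated if $\Delta(x)\le g\|x\|_{V^{-1}}$, as is the case for $\phi^\star$. Let $\bar\phi$ be an unsaturated arm of smallest $V^{-1}$-norm. On the event $\{\|\tv-\ts\|_V\le g\}$,
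\[
\Delta(\phi)\le\Delta(\bar\phi)+(\bar\phi-\phi)^\top(\ts-\tv)\le g\big(2\|\bar\phi\|_{V^{-1}}+\|\phi\|_{V^{-1}}\big).
\]
If in addition $\phi^{\star\top}\tv\ge\phi^{\star\top}\ts$, then $\Delta(\phi)\le\phi^\top(\tv-\ts)\le g\|\phi\|_{V^{-1}}$, so $\phi$ is unsaturated. Both events hold with probability at least $\alpha/2$. Hence $\|\bar\phi\|^2_{V^{-1}}\le(2/\alpha)\E\|\phi\|^2_{V^{-1}}$. The regret is at most $\min\{1,\Delta(\phi)/4\}$, and $2\sqrt2+1\le4$.
\end{proof}

\section{Proof of the regret lower bounds}\label{app:lower}

\subsection{Hard instances}\label{app:instances}

\paragraph{The square-root term.}
This is the usual two-point argument. Let $\Phi_t=\{\pm e_1/\sqrt T\}$ for all $t$, and compare $\ts_1=a$ with $\ts_1=-a$, for $a\in[1/2,1]$. As $b''\le1/4$, the divergence between the two laws of the history is at most $T\cdot(2a/\sqrt T)^2/8\le1/2$. By Pinsker's inequality, in each round the two probabilities of playing the wrong arm sum to at least $1/2$. Each error costs at least $c/\sqrt T$. Integrating over $a$, every agent has
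\begin{equation}\label{eq:sqrt}
\E[\CReg]\ge c\sqrt T .
\end{equation}

\paragraph{Product posteriors.}
Suppose that only $e_1$ and $e_2$ have been played. Then $U_t(\theta)=\sum_iu_i(\theta_i)$. A coordinate with $n$ pulls and $f$ failures has potential $u(x)=\lambda x^2/2+nb(x)-(n-f)x$. Its derivative, and its curvature $h=u''(\hat x)$ at the minimizer $\hat x$, satisfy
\begin{equation}\label{eq:mode}
u'(x)=\lambda x+f-n\sigma(-x),\qquad h=\lambda+\sigma(\hat x)(f+\lambda\hat x).
\end{equation}
In particular, $h\ge(f+\lambda\hat x)/2$ when $\hat x\ge0$.

We draw in advance the successive rewards of $e_1$ and of $e_2$, and write $f_k$ for the number of failures among the first $k$ rewards of $e_2$. These tables and $\ts$ are independent of the agent's internal randomness. Conditioning on them does not change the law of the agent's next draw given its past.

\paragraph{The instance $\mathcal I(R)$.}
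Let $R$ be an integer with $L^{1/6}\le R\le L$. The first $R^2$ rounds offer $\{e_1\}$, and the next $\lceil T/2\rceil$ offer $\{e_2\}$. The remaining rounds, at least $T/3$ of them for large $T$, offer $\{e_1/\sqrt R,\,e_2\}$. Call a round of this last phase \emph{open} if $e_1/\sqrt R$ has not been played before it. With $p=\sigma(-\ts_2)$, let $\mathsf E$ be the event that
\begin{itemize}
\item $\ts_1\in[R+5\sqrt R,\,R+6\sqrt R]$ and $\ts_2\in[\sqrt R+3,\,\sqrt R+4]$;
\item the first $R^2$ rewards of $e_1$ contain exactly $f=\lceil\lambda R\rceil$ failures;
\item $kp/2\le f_k\le3kp/2$ for all $T/2\le k\le T$.
\end{itemize}

\begin{lemma}\label{lem:trap}
The following holds for large $T$, uniformly in $R$.
\begin{enumerate}
\item[(a)] On $\mathsf E$, in every open round, $\hat x_1=\log R+O(1)$, $h_1\ge\lambda R/2$, $\hat x_2\ge\sqrt R+2$ and $h_2\ge\sqrt T$.
\item[(b)] Suppose that on $\mathsf E$, in every open round, the event $\{\tv_{t,1}\ge R\}\cup\{\tv_{t,2}\le\sqrt R\}$ has conditional probability at most $1/(2T)$. Then $\E[\CReg]\ge T\exp(-\frac32\lambda R^2-O(R^{3/2}))$.
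\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:mode}, $u_1'$ is positive at $\log(R/\lambda)$. For large $R$ it is negative at $\log(R/\lambda)-1$, where $R^2\sigma(-x)\sim e\lambda R$. This locates $\hat x_1$, and $h_1\ge f/2$. The arm $e_2$ has $k\ge T/2$ pulls, and $kp\ge T^{1-o(1)}$ because $R\le L$. Since $\sigma(-x)\ge2\sigma(-x-1)$ for $x\ge1$,
\[
u_2'(\sqrt R+2)\le\sqrt R+2+3kp/2-2kp<0 .
\]
Hence $\hat x_2\ge\sqrt R+2$ and $h_2\ge kp/4\ge\sqrt T$.

(b) The first condition in $\mathsf E$ has probability at least $\exp(-\lambda R^2/2-O(R^{3/2}))$. Given such a $\ts$, the second has probability at least
\[
\sigma(-\ts_1)^f\sigma(\ts_1)^{R^2-f}=e^{-f\ts_1}\sigma(\ts_1)^{R^2}\ge\exp\big(-\lambda R^2-O(R^{3/2})\big).
\]
The third is conditionally independent of the second. It has probability at least $1/2$, by Chernoff's bound and a union bound over $k$.

If $\tv_{t,1}<R$ and $\tv_{t,2}>\sqrt R$, the agent plays $e_2$. So given $\mathsf E$, it plays $e_2$ throughout the last phase with probability at least $1/2$. Each of these rounds costs at least $\sigma(\sqrt R+5)-\sigma(\sqrt R+4)\ge e^{-\sqrt R-5}/4$.
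\end{proof}

The posterior is asymptotically Gaussian in all these rounds. Indeed, $u''(\hat x+x)\le he^{|x|}$ and \eqref{eq:sc} give $h\psi(|x|)\le u(\hat x+x)-u(\hat x)\le h(e^{|x|}-1-|x|)$. As $h_1,h_2\to\infty$, dominated convergence shows that the posterior law of $\sqrt{h_i}(\theta_i-\hat x_i)$ tends to $\N(0,1)$ in total variation, for $i=1,2$.

\subsection{Proof of the lower bound in Theorem~\ref{thm:sharp}}

If $\eta\le\eta^\star$, then $\Gamma=L/2$ and \eqref{eq:sqrt} suffices. Otherwise, fix $\delta\in(0,1)$ and use $\mathcal I(R)$ with
\[
R=\big\lceil(1+\delta)\big(2L/(\eta\lambda)\big)^{1/3}\big\rceil .
\]
Then $L^{1/6}\le R=O(\sqrt L)$ and $\eta R\ge c$. Consider an open round on $\mathsf E$. By Lemma~\ref{lem:wald}, we may apply Lemma~\ref{lem:tail} to $\nu_t$ with $\cE=d/\eta$.

\begin{enumerate}
\item \textbf{Variance of the first coordinate.}
Let $X\sim\nu_t$, with $X_1\sim\N(m,\omega^2)$. Since $\cE/h_1=O(1)$, Lemma~\ref{lem:tail}(a) gives $m=\log R+O(1)$ and $\omega=O(1)$. Equations \eqref{eq:stat} and \eqref{eq:mode} give $R^2\E\sigma(-X_1)=f+\lambda m$. Using $\sigma'(x)\ge\sigma(-x)-e^{-2x}$, we obtain for large $T$
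\[
(H_t)_{11}\ge f+\lambda m-R^2e^{-2m+2\omega^2}\ge\lambda R+\lambda\log R-O(1)\ge\lambda R .
\]
The matrix $H_t$ is diagonal, so $\tv_{t,1}$ has mean $m$ and variance at most $1/(\eta\lambda R)$.

\item \textbf{Tail probabilities.}
Since $m=o(R)$ and $\eta\lambda R^3/2\ge(1+\delta)^3L$, for large $T$,
\[
\prob(\tv_{t,1}\ge R)\le\exp\big(-\eta\lambda R(R-m)^2/2\big)\le T^{-1-\delta}.
\]
Lemma~\ref{lem:tail}(b) with $v=2$ gives $\prob(\tv_{t,2}\le\sqrt R)\le\exp(-\sqrt T/(10\cE))\le T^{-2}$.

\item \textbf{Conclusion.}
Lemma~\ref{lem:trap}(b) applies, and $\frac32\lambda R^2+O(R^{3/2})=((1+\delta)^2+o(1))\Gamma$. As $\delta$ is arbitrary, the theorem follows.\qed
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:accuracy}}

(i) Put $\cE=2\varepsilon+2d$. If $\cE>\sqrt L$, then $\Lambda\ge cL$ and \eqref{eq:sqrt} suffices. Otherwise use $\mathcal I(R)$ with $R=\lceil10(\cE L)^{1/3}/\lambda\rceil$. Consider an open round on $\mathsf E$ in which $\gap_t(q_t)\le\varepsilon$. Lemma~\ref{lem:gap} gives $A_t(q_t)\le\cE$. Moreover $h_1\ge5(\cE L)^{1/3}\ge3\cE$ and $R-\hat x_1\ge R/2$. By Lemma~\ref{lem:tail}(b),
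\[
q_t(\theta_1\ge R)\le e^{-\lambda R^3/(320\cE)}\le T^{-3},\qquad q_t(\theta_2\le\sqrt R)\le e^{-\sqrt T/(10\cE)}\le T^{-2}.
\]
Adding the probability $1/(4T)$ of an inaccurate $q_t$ keeps the total below $1/(2T)$. Lemma~\ref{lem:trap}(b) concludes, since $R^2=O(\Lambda)$.

(ii) Take $1/\eta=\max\{1,\min\{\varepsilon/d,\sqrt L\}\}$. By Lemma~\ref{lem:gap}, $\VITS(\eta)$ is $\varepsilon$-accurate. Since $1/\eta\ge c\min\{1+\varepsilon,\sqrt L\}$, we have $\Gamma\ge c'\Lambda$, and Theorem~\ref{thm:sharp} applies.\qed

\subsection{Proof of Theorem~\ref{thm:two}}

Here constants may depend on $\varepsilon$. Put $\cE=2\varepsilon+4$. By Lemma~\ref{lem:gap}, Lemma~\ref{lem:tail} applies to $q_t$ whenever $\gap_t(q_t)\le\varepsilon$. Fix $\ts$ in the stated box, with $S$ large. Then $p=\sigma(-\ts_2)\in[e^{-S-2},e^{-S}]$. Let $n$ be the least even integer that is at least $12\cE+6000\,\cE L/S^2$, and let
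\[
x_k=\min\{\tfrac14\log k,\ S/2\}.
\]

\begin{enumerate}
\item \textbf{The reward tables.}
We require the first $n$ rewards of $e_1$ to contain exactly $n/2$ failures. This has probability at least $\sigma'(\ts_1)^{n/2}\ge e^{-nS}$. For $e_2$ we require
\[
f_k\le4kp\ \text{ for all }k\ge1,\qquad f_k\ge kp/2\ \text{ for all }k\ge e^{2S}.
\]
The first condition fails with probability at most $1/4$, by Doob's inequality for the reverse martingale $f_k/k$. The second fails with probability at most $\sum_{k\ge e^{2S}}e^{-kp/8}$, which is below $1/4$ for large $S$. So all requirements hold with probability at least $e^{-nS}/2$. Fix such tables.

\item \textbf{The posterior.}
After $n$ pulls of $e_1$, we have $\hat x_1=0$ and $h_1\ge n/4\ge3\cE$. After $k$ pulls of $e_2$, for large $S$,
\[
k\sigma(-x_k)\ge\tfrac k2e^{-x_k}\ge\tfrac14k^{3/4}+\tfrac k4e^{-S/2}\ge x_k+4kp\ge\lambda x_k+f_k .
\]
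Hence $\hat x_2\ge x_k$ by \eqref{eq:mode}. Furthermore,
\[
h_2\ge(f_k+\lambda x_k)/2\ge\tfrac\lambda8\log k .
\]
For $k<e^{2S}$ the last inequality holds because $x_k=\frac14\log k$. For $k\ge e^{2S}$ it holds because $f_k\ge\sqrt k/(2e^2)$ and $S$ is large.

\item \textbf{The better arm is abandoned.}
Let $k_0$ be a large constant. Consider a round preceded by exactly $n$ pulls of $e_1$ and $k\ge k_0$ pulls of $e_2$, in which $\gap_t(q_t)\le\varepsilon$. For $k_0$ and $S$ large, $h_2\ge3\cE$ and $x_k^2\ge2560\,\cE/\lambda$. Lemma~\ref{lem:tail}(b) with $v=x_k/2$ gives
\[
q_t(\theta_2\le x_k/2)\le\exp\Big(-\frac{\lambda x_k^2\log k}{1280\,\cE}\Big)\le k^{-2},\qquad
q_t(\theta_1\ge x_k/2)\le\exp\Big(-\frac{nx_k^2}{640\,\cE}\Big).
\]
If $x_k=S/2$, the second bound is at most $T^{-2}\le k^{-2}$, by the choice of $n$. If $x_k=\frac14\log k$, it is at most $\exp(-\log^2k/1000)\le k^{-2}$, for $k_0$ large. So $e_1$ is played with probability at most $2k^{-2}$.

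Each value of $k$ occurs in at most one round in which $e_1$ has exactly $n$ pulls. Suppose the first $k_0$ plays are all $e_2$. Then the conditional probability that $e_1$ is ever played more than $n$ times is at most $\sum_{k\ge k_0}2k^{-2}+T/(4T)\le1/2$.

\item \textbf{The first rounds.}
Only finitely many posteriors arise from fewer than $k_0$ pulls of $e_2$ and none of $e_1$. For each of them, and $q=\N(\mu,\Sigma)$,
\[
\int U_t\,\mathrm dq-\Ent(q)\ge\tfrac\lambda2\big(\|\mu\|^2+\operatorname{tr}\Sigma\big)-\tfrac12\log\det(2\pi e\Sigma).
\]
So the Gaussians with $\gap_t\le\varepsilon$ form a compact set of non-degenerate laws. On this set $q(\theta_2>\theta_1)$ is bounded below by a positive constant. The first $k_0$ plays are therefore all $e_2$ with probability at least a constant $c>0$, which does not depend on the tables, $S$ or $T$.

\item \textbf{Conclusion.}
Each play of $e_2$ costs at least $e^{-S-2}/4$, and $n\le T/2$ for large $T$. Hence
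\[
\E[\CReg\mid\ts]\ge c'\,Te^{-S-nS}\ge T\exp(-CS-CL/S).
\]
For the Bayesian bound take $S=L^{1/3}$, so that the box has prior mass $e^{-O(L^{2/3})}$. The claim for $\VITS(\eta)$ follows from Lemma~\ref{lem:gap}. For $\LAP(\eta)$, take $\cE=2/\eta$. Step 3 is unchanged, by the last sentence of Lemma~\ref{lem:tail}, and Step 4 involves only finitely many non-degenerate Gaussians.\qed
\end{enumerate}

\subsection{Technical lemmas}

\begin{lemma}\label{lem:gap}
Every $q\in\mathcal G$ satisfies $A_t(q)\le2\gap_t(q)+2d$. Moreover, $\gap_t(\tilde q_t^{\,\eta})$ is at most $d/\eta$ for $\eta<1$ and at most $d\log\eta$ for $\eta\ge1$.
\end{lemma}

\begin{proof}
Drop the index $t$ and write $F_\eta=\eta A-\Ent$. Then $\tilde q^{\,\eta}$ minimizes $F_\eta$ over $\mathcal G$, and $\gap(q)=F_1(q)-F_1(\tilde q^{\,1})$. For $a\in(0,1]$, let $q_{[a]}$ be the image of $q$ under the contraction of ratio $a$ toward the minimizer of $U$. It is Gaussian, with $\Ent(q_{[a]})=\Ent(q)+d\log a$, and $A(q_{[a]})\le aA(q)$ by convexity. The first claim follows from
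\[
\gap(q)\ge F_1(q)-F_1(q_{[1/2]})\ge A(q)/2-d\log2 .
\]
For $\eta\ge1$, we have $F_1(\tilde q^{\,\eta})\le F_\eta(\tilde q^{\,\eta})\le F_\eta(\tilde q^{\,1}_{[1/\eta]})\le F_1(\tilde q^{\,1})+d\log\eta$.

For $\eta<1$, add the inequalities $F_\eta(\tilde q^{\,\eta})\le F_\eta(\tilde q^{\,1})$ and $\eta F_1(\tilde q^{\,1})\le\eta F_1(\tilde q^{\,\eta})$. This gives $\Ent(\tilde q^{\,\eta})\ge\Ent(\tilde q^{\,1})$. Hence $\gap(\tilde q^{\,\eta})\le A(\tilde q^{\,\eta})\le d/\eta$, by Lemma~\ref{lem:wald}.
\end{proof}

\begin{lemma}\label{lem:tail}
Suppose that only $e_1$ and $e_2$ have been played before round $t$. Let $X$ have a possibly degenerate Gaussian law $q$ with $A_t(q)\le\cE$. Fix a coordinate $i$, with minimizer $\hat x$ and curvature $h$, and write $X_i\sim\N(m,\omega^2)$.
\begin{enumerate}
\item[(a)] Both $|m-\hat x|$ and $\omega\sqrt{2/\pi}$ are at most $1+\cE/h$.
\item[(b)] If $h\ge3\cE$ and $v\ge2$, then $\prob(X_i\ge\hat x+v)$ and $\prob(X_i\le\hat x-v)$ are both at most $\exp(-v^2h/(40\cE))$.
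\end{enumerate}
Conclusion (b) also holds for the draw of $\LAP(\eta)$, with $\cE=d/\eta$.
\end{lemma}

\begin{proof}
The quantity $A_t(q)$ is the sum of the nonnegative terms $\E u_j(X_j)-\min u_j$. Put $a=\E|X_i-\hat x|$. By \eqref{eq:sc} and Jensen's inequality, $h\psi(a)\le\cE$. We have $|m-\hat x|\le a$. Since $m$ is a median, also $\omega\sqrt{2/\pi}=\E|X_i-m|\le a$. Part (a) follows from $\psi(a)\ge a-1$.

If $h\ge3\cE$, then $a^2/(2+a)\le\cE/h\le1/3$. This gives $a\le1$, and then $a^2\le3\cE/h$. So $|m-\hat x|\le v/2$ and $\omega^2\le5\cE/h$, and the Gaussian tail bound proves (b). Under $\LAP(\eta)$, the coordinate has law $\N(\hat x,1/(\eta h))$, and each tail is at most $\exp(-v^2\eta h/2)$.
\end{proof}

\end{document}
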